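# A Cube-Root Limit on the Uniform Ergodicity Rate of Decoupled Block Samplers for the Stochastic SIR Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morsomme and Xu fit the stochastic SIR model to incidence counts with a uniformly ergodic block sampler. Its proposal keeps the removal dynamics of the model and decouples infections from removals within each observation window. We determine how fast samplers of this design can converge from their worst starting point. We assume $n$ susceptibles, a proportional number of initial infectives, Weibull infectious periods with shape at least one, and data generated by the model on $K$ equal windows of a fixed period. With high probability, every sampler that proposes all latent data in this way needs $\exp(cn^{1/3})$ iterations, whatever $K$ and whatever law it uses for the infection times. For known parameters, the sampler of Morsomme and Xu has mixing time $\exp\{\Theta(n/K+n^{1/3})\}$. If also $K\gg n^{2/3}$, its exponent is asymptotic to $\kappa n^{1/3}$, where the explicit constant $\kappa$ is the best possible in the class. If the parameters are known or the prior bounds the contact rate, a new proposal in the class attains $\exp\{O(n^{1/3}\log^{2/3}n)\}$ for every $K$.

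## 1. Introduction

Surveillance data usually record how many infections occurred in each reporting window, and say nothing about removals. Exact Bayesian inference then requires a Markov chain on thousands of strongly dependent event times. Morsomme and Xu (2022) propose all these times at once from a surrogate process, the piecewise decoupled SIR (PD-SIR). The surrogate draws infectious periods from the model and freezes the infection rate within each window. They prove that the resulting chain is uniformly ergodic.

Their proof gives a minorization constant no larger than $n^{-n_I}$, where $n_I$ is the number of infections. One might hope that a better proof, a better infection rate or shorter windows would give a bound polynomial in $n$. With very short windows, after all, the infection times are almost known, and the infectious periods already come from the model.

This article shows that none of these changes suffices, and finds what they can achieve. Under the assumptions of Section 2.1, the logarithm of the worst-case mixing time behaves as follows.

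| Sampler | Further conditions | $\log t_{\rm mix}$ |
|---|---|---|
| Any decoupled sampler | none | $\ge cn^{1/3}$ |
| Any decoupled sampler | $K\ll n^{1/3}$ or $K\gg n^{1/3}$ | $\ge(\kappa-o(1))n^{1/3}$ |
| PD-SIR | known parameters | $\Theta(n/K+n^{1/3})$ |
| PD-SIR | known parameters, $K\gg n^{2/3}$ | $(\kappa+o(1))n^{1/3}$ |
| A new decoupled sampler | known parameters or bounded contact rate | $O(n^{1/3}\log^{2/3}n)$ |

The obstruction is overfitting. The cumulative number of removals is a free monotone function, which can be fitted to the noise in the infection times. This raises the log-likelihood by order $n^{1/3}$, and a decoupled surrogate cannot give all such configurations the extra weight they need.

Section 2 defines the model and the class of samplers and reviews prior work. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

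## 2. Background and Prior Work

### 2.1 The Model and Its Large-Population Limit

Initially there are $n$ susceptibles and $I_0=\lceil\iota n\rceil$ infectives, infected at time $0$. Each susceptible is infected at rate $\beta I(t)$, where $\beta=b/n$. Infectious periods are independent, with density $f$ and survival function $\bar F(t)=\exp(-\lambda t^a)$. The shape $a\ge1$ is known, and $\theta=(b,\lambda)$.

We observe the numbers $Y=(Y_1,\dots,Y_K)$ of infections in the windows $(t_{k-1},t_k]$, where $t_k=kh$ and $h=T/K$. The values $\iota,T>0$ are fixed, and $K=K_n$ is any sequence. The data come from the model with a fixed parameter $\theta_0=(b_0,\lambda_0)$, whose law is $P$.

The parameter is either known or given independent gamma priors on $\beta$ and $\lambda$ with fixed hyperparameters. The prior on $\beta$ may be truncated to $b\le b_{\max}$, where $b_{\max}>b_0$ is fixed.

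The latent data $z$ comprise the ordered infection times $\tau=(\tau_j)$ in $(0,T]$, with counts $Y$, and the removal times of all infected individuals. Removals after $T$ are recorded as $\infty$. The paths $S,I,R$ are left-continuous, and $N(t)$ counts infections in $(0,t]$. The density of $z$ is

$$p_\theta(z)=\Phi(bI/n)\,p^R_\lambda(z),\qquad \Phi(g)=\prod_jS(\tau_j)g(\tau_j)\,\exp\Big(-\int_0^TSg\,dt\Big).\tag{1}$$

Here $p^R_\lambda$ has a factor $f$ for each completed infectious period and a factor $\bar F$ for each censored one.

At $\theta_0$, let $(s,i)$ solve the Kermack–McKendrick equations

$$s(t)=1-\int_0^t\nu,\qquad i(t)=\iota\bar F(t)+\int_0^t\bar F(t-t')\nu(t')\,dt',\qquad \nu=b_0si.$$

Put $r=1+\iota-s-i$ and $\gamma=r'=\iota f+\nu*f$. On $[0,T]$, the functions $s,i,\nu$ are positive and continuously differentiable, $\gamma$ is continuous, and

$$ct^{a-1}\le\gamma(t)\le Ct^{a-1}.\tag{2}$$

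Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or $K$, and $\|\cdot\|$ is the supremum norm. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

### 2.2 Decoupled Samplers

Let $\tau^{(k)}$ denote the infection times in window $k$, and $\mathcal H_k$ the history of infections and removals up to $t_k$. A *decoupled surrogate* is a density

$$q_\theta(z)=p^R_\lambda(z)\,q^I_\theta(z),\qquad q^I_\theta(z)=\prod_{k=1}^Kq_{\theta,k}(\tau^{(k)}\mid\mathcal H_{k-1}).\tag{3}$$

Each $q_{\theta,k}$ is an arbitrary density for $Y_k$ ordered times in window $k$. It may depend on all of $Y$, and it need not be computable. The PD-SIR is the case of independent truncated exponential times with rate $\beta I(t_{k-1}+)$.

A *decoupled sampler* is a Markov chain on $(\theta,z)$ that preserves the posterior and whose iterations have three steps:

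1. Choose $\theta^*$ from the current state by any rule. If $\theta$ is known, $\theta^*=\theta_0$.
2. Draw $z^*$ from a decoupled surrogate $q_{\theta^*}$.
3. Move to a state whose latent component is $z$ or $z^*$.

The class contains the Gibbs and Metropolis–Hastings alternation that Morsomme and Xu prove uniformly ergodic, as well as joint updates of $(\theta,z)$. We treat their variant that updates only a fraction $\rho<1$ of the individuals separately.

The mixing time $t_{\rm mix}$ is the first time at which the chain is within total variation distance $1/4$ of the posterior from every state of positive posterior density. A one-step minorization of the whole space with constant $\epsilon$ gives $t_{\rm mix}\le3/\epsilon$. Lower bounds on $t_{\rm mix}$ therefore limit every such minorization.

### 2.3 Prior Work

The worst-case rate of an independence sampler is governed by the supremum of its importance weight (Mengersen and Tweedie, 1996; Wang, 2022). Our task is to evaluate this supremum for an epidemic posterior and to optimize it over (3). Lee and Neal (2018) derive optimal block sizes for product targets and test them numerically on epidemics. Brown (2026) studies independence samplers started from the proposal, where the typical weight takes the place of the supremum. We know of no published bound of the kind proved here.

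Our main technique is borrowed from monotone estimation. Decomposing a monotone fit by levels, and approximating each level by Brownian motion with parabolic drift, goes back to Groeneboom (1985) and Groeneboom, Hooghiemstra and Lopuhaä (1999). Han, Sen and Shen (2022) analyse the global isotonic likelihood ratio in the Gaussian sequence model. In our setting the monotone curve must also be chosen without seeing the infection times of later windows.

Integrating a maximized likelihood to bound a worst-case density ratio is the idea of Shtarkov (1987). The mixture in Section 3.3 follows the discretization approach to sequential prediction, where monotone classes also have cube-root regret (Rakhlin and Sridharan, 2015).

## 3. Limits of Uniformly Ergodic Block Sampling

### 3.1 A Lower Bound for All Decoupled Samplers

For a two-sided standard Brownian motion $B$, define

$$\mathfrak m=E\max_{x\in\mathbb R}\{B(x)-x^2/2\}=0.99619\ldots,\qquad \kappa=\mathfrak m\int_0^T\Big(\frac{\nu\gamma^2}{i^2}\Big)^{1/3}dt.$$

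The value of $\mathfrak m$ is given by Janson, Louchard and Martin-Löf (2010). The same maximum arises in the peak size of an epidemic (Daniels, 1974). For exponential infectious periods, $\kappa=\mathfrak m\lambda_0^{2/3}\int_0^T\nu^{1/3}dt$.

**Theorem 1.** *In the setting of Section 2.1, with $\theta$ known or unknown, there is $c>0$ such that, w.h.p., every decoupled sampler satisfies*

$$\log t_{\rm mix}\ge cn^{1/3}.$$

*If $K/n^{1/3}$ tends to $0$ or to $\infty$, then $c$ may be any number below $\kappa$.*

The exceptional set of data does not depend on the sampler, so the surrogate may be tuned after seeing $Y$.

### 3.2 The Rate of the PD-SIR Sampler

**Theorem 2.** *Let $\theta$ be known. The Metropolis–Hastings sampler that proposes all latent data from the PD-SIR satisfies, w.h.p.,*

$$c\,(n/K+n^{1/3})\le\log t_{\rm mix}\le C\,(n/K+n^{1/3}).$$

*If $K/n^{2/3}\to\infty$, then $n^{-1/3}\log t_{\rm mix}\to\kappa$ in probability.*

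Shorter windows thus improve the order of the exponent until $K$ reaches order $n^{2/3}$. Well beyond that point, the PD-SIR is optimal among decoupled surrogates, including the leading constant.

Morsomme and Xu also use partial updates. We formalize these by selecting $\lceil\rho(I_0+N(T))\rceil$ infected individuals uniformly at random. Their infection times are proposed from the PD-SIR exponentials and their infectious periods from the model, and the move is accepted by the Metropolis–Hastings rule.

**Theorem 3.** *Let $\theta$ be known, $K/n^{2/3}\to\infty$, and $\rho\in(0,1)$ be fixed. There is $c_\rho>0$ such that, w.h.p., the partial-update sampler satisfies $\log t_{\rm mix}\ge c_\rho n^{1/3}$.*

### 3.3 A Surrogate That Attains the Exponent

The term $n/K$ can be removed by making the infection rate random. Put $\delta=(\log n/n)^{1/3}$ and cut $(0,T]$ into $n^2$ equal cells. The surrogate is generated as follows:

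1. Draw an integer random walk $\xi_0=0,\xi_1,\dots,\xi_{n^2}$ whose independent increments equal $d$ with probability proportional to $n^{-2|d|}$.
2. Set $g_\xi=\delta^2(1+\xi_l^2)$ on cell $l$.
3. In window $k$, draw $Y_k$ independent infection times with density proportional to $g_\xi(t)\exp(-\int_0^tg_\xi)$.
4. Draw the infectious periods from the model.

**Theorem 4.** *Let $\theta$ be known, or let the prior be truncated at a finite $b_{\max}$. Consider the independence sampler that proposes $\theta^*$ from the prior and $z^*$ from this surrogate. It is a decoupled sampler and, for every sequence $K$, w.h.p.*

$$\log t_{\rm mix}\le Cn^{1/3}(\log n)^{2/3}.$$

Under these conditions, the best decoupled sampler has mixing time $\exp(n^{1/3+o(1)})$ for every sequence $K$. For fixed $K$ and known $\theta$, this improves on the rate $\exp\{\Theta(n)\}$ of the PD-SIR.

### 3.4 Leaving the Class

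The restriction (3) matters. With short windows, the barrier disappears when the law of each individual, including its removal time, is slightly tilted. Write $Y^*=\max_kY_k$.

**Theorem 5.** *Let $\theta$ be known. There is an explicit proposal with independent individuals whose independence sampler satisfies $\log t_{\rm mix}\le CY^*+O_P(1)$. In particular, $t_{\rm mix}\le n^C$ w.h.p. if $K\ge n$, and $t_{\rm mix}=O_P(1)$ if $K\ge n^2$.*

For $K\ge n$, this proposal differs from a decoupled surrogate by a factor of only $1+O_P(n^{-1/2})$ per individual.

## 4. Discussion and Conclusion

The two design choices of the PD-SIR have different costs. Freezing the infection rate costs $n/K$ in the exponent, and a better law for the infection times avoids this. Keeping the model's removal dynamics in a decoupled surrogate costs $n^{1/3}$, whatever that law is.

These results concern the worst starting state, which is what uniform ergodicity measures. They do not contradict the good mixing that Morsomme and Xu observe from ordinary starting states. Likewise, the surrogate of Theorem 4 serves to show that the exponent is sharp, and we do not recommend it for practice.

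Several questions remain open. We have not removed the logarithm in Theorem 4, or found the best constant outside the regime $K\gg n^{2/3}$ with known parameters. We do not claim that Theorem 1 is sharp for samplers that update $\theta$ by a Gibbs step. Partial updates with coarse windows or with $\rho\to0$, and outbreaks started by a bounded number of infectives, are not covered.

# Appendix

## A. Mixing Times and a Reference Process

An independence sampler whose target-to-proposal ratio is at most $M$ is within distance $(1-1/M)^t$ of its target after $t$ steps (Mengersen and Tweedie, 1996, Theorem 2.1). Hence $t_{\rm mix}\le3M$. A standard bottleneck argument gives a converse for our class.

**Lemma 1.** *Suppose $Y\ne0$. For a decoupled sampler, let $\mu$ be the stationary law of $\theta^*$, let $\bar q=\int q_\theta\,\mu(d\theta)$, and let $\pi$ be the posterior density of $z$. If $t_{\rm mix}<\infty$, then $\pi\le2t_{\rm mix}\,\bar q$ almost everywhere.*

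*Proof.* Suppose $\{\pi>M\bar q\}$ has positive measure. As $\pi$ has no atoms, this set has a subset $E$ with $0<\pi(E)\le1/4$. In stationarity, the probability of leaving $E$ in one step equals that of entering it, which is at most $\bar q(E)\le\pi(E)/M$.

Start from the posterior conditioned on $z\in E$. The chain leaves $E$ by time $t$ with probability at most $t/M$. At time $t_{\rm mix}$ it lies in $E$ with probability at most $1/2$, so $M\le2t_{\rm mix}$. ∎

Let $P_0$, with density $p_0$, be the process in which susceptibles are infected independently with hazard $b_0i(t)$ and infectious periods follow the model at $\lambda_0$. Given $Y$, and after random labelling within windows, its individuals are independent. Each infection time has density proportional to $\nu$ on its window.

With $u=I/(ni)-1$, the likelihood ratio $L=dP/dP_0$ satisfies

$$\log L(z)=\int\log(1+u)\,dN-b_0\int Siu\,dt.\tag{4}$$

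For known $\theta$, we have $\pi(z)=L(z)\,p_0(z\mid Y)/Z$, where $Z=P(Y)/P_0(Y)$.

**Lemma 2.**

*(a) Under $P$ and under $P_0$, $\sup_tE\,u(t)^2\le C/n$.*

*(b) Statements that hold w.h.p. under $P_0$, and bounds in $P_0$-probability, also hold under $P$.*

*(c) $\log Z=O_P(1)$, and w.h.p. $Y^*\le C(nh+\log n)$.*

*Proof.* (a) Under $P_0$, $I(t)$ is a sum of independent indicators with mean $ni(t)+O(1)$. Under $P$,

$$I(t)=I_0\bar F(t)+\int_0^t\bar F(t-t')\beta SI\,dt'+e_1(t),\qquad S(t)=n-\int_0^t\beta SI\,dt'+e_2(t).$$

The errors consist of a centred binomial variable and integrals of bounded functions against the compensated point process of infections, marked by their infectious periods. Their variances are at most $Cn$. Divide by $n$, subtract the equations for $(s,i)$, and apply Gronwall's inequality to $E(I/n-i)^2+E(S/n-s)^2$.

(b) The relative entropy of $P$ with respect to $P_0$ is

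$$E\int b_0Si\{(1+u)\log(1+u)-u\}\,dt\le Cn\int Eu^2\,dt\le C.$$

Hence $P(E)\le(C+\log2)/\log\{1/P_0(E)\}$ for every event $E$.

(c) We have $P(Z\le\varepsilon)\le\varepsilon$ and $P_0(Z\ge1/\varepsilon)\le\varepsilon$, and (b) applies. For $Y^*$, cover $[0,T]$ by intervals of length $\max(h,1/n)$ and use the binomial Chernoff bound under $P_0$. ∎

## B. Maximizing the Likelihood over Removal Curves

In this section, infection times $\tau^\circ$ are drawn from $P_0$. Their counts are $Y$ and their counting function is $N^\circ$. Put $W=N^\circ-n(1-s)$, a time-changed uniform empirical process. By Komlós, Major and Tusnády (1975), it can be coupled with a Brownian motion $B$ so that, uniformly in $t$,

$$W(t)=B(n(1-s(t)))-(1-s(t))B(n)+O_P(\log n).\tag{5}$$

In particular, $\|W\|=O_P(\sqrt n)$. Let $X(t)=\int_0^ti^{-1}\,dB(n(1-s))$. This is a Brownian motion run with clock $n\int_0^t\omega^2$, where $\omega^2=\nu/i^2$. Integrals of functions of bounded variation against $B$ or $X$ are defined by parts.

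Let $\eta=n^{-1/4}$. Define $H(x)=x^2/2$ for $|x|\le\eta$, and $H(x)=\eta|x|-\eta^2/2$ otherwise. A *curve* is a nondecreasing left-continuous function $\tilde r:[0,T]\to[0,2+\iota]$ with $\tilde r(0)=0$. For a curve, set

$$v=\frac{r-\tilde r}{i},\qquad J_\alpha(\tilde r)=\int(r-\tilde r)\,dX-\alpha n\int\nu H(v)\,dt.$$

**Lemma 3.** *Fix $\varepsilon\in(0,1)$. The following hold w.h.p.*

*(a) Every $z$ with counts $Y$ satisfies $\log L(z)\le J_{1-\varepsilon}(R/n)+CY^*+\varepsilon n^{1/3}$.*

*(b) If $z$ has infection times $\tau^\circ$, and a curve satisfies $\|R/n-\tilde r\|\le1/n$ and $\|\tilde r-r\|\le n^{-0.3}$, then $\log L(z)\ge J_{1+\varepsilon}(\tilde r)-\varepsilon n^{1/3}$.*

*Proof.* Define

$$\Lambda_\alpha(N,u)=\int\{u-\alpha H(u)\}\,dN-b_0\int(n-N)iu\,dt.$$

The function $x-\log(1+x)$ has second derivative $(1+x)^{-2}$. For large $n$, it is therefore at least $(1-\varepsilon/2)H(x)$ everywhere, and at most $(1+\varepsilon/2)H(x)$ on $[-\eta,\eta]$. By (4), $\log L\le\Lambda_{1-\varepsilon/2}$. In case (b) we have $\|u\|\le\eta$ w.h.p., so $\log L\ge\Lambda_{1+\varepsilon/2}$.

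For every $z$, the supremum and total variation of $u$ are at most $C$, and $\|N-N^\circ\|\le Y^*$. By parts, replacing $N$ by $N^\circ$ changes $\Lambda_\alpha$ by at most $CY^*$. Also, $\Lambda_\alpha$ is $Cn$-Lipschitz in $u$ for the supremum norm. At a further cost of $C(Y^*+1)$ in (a), or $C$ in (b), we may thus take $u=v+W(t-)/(ni)$. Since $n-N^\circ=ns-W$,

$$\Lambda_\alpha(N^\circ,u)=\int u\,dW+b_0\int iWu\,dt-\alpha\int H(u)\,dN^\circ.$$

The following estimates are uniform over curves.

- From $d(W^2)=2W(t-)\,dW+dN^\circ$ and integration by parts, $\int W(t-)(ni)^{-1}dW=O_P(1)$.
- By (5), $\int v\,dW=\int(r-\tilde r)\,dX+O_P(\log n)+O_P(\sqrt n)\int|v|$.
- Directly, $b_0\int iWu\,dt=O_P(1)+O_P(\sqrt n)\int|v|$.
- The function $H$ is $\eta$-Lipschitz, so $H(v)$ has supremum and total variation at most $C\eta$. Hence $\int H(u)\,dN^\circ=n\int\nu H(v)\,dt+O(\eta\|W\|)$.

Finally, $|v|\le\eta/2+H(v)/\eta$. Altogether,

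$$|\Lambda_\alpha(N^\circ,u)-J_\alpha(\tilde r)|\le O_P(n^{1/4})+O_P(n^{-1/4})\,n\int\nu H(v)\,dt.$$

The last term is absorbed by changing $\alpha$ by $\varepsilon/2$. ∎

We now split $J_\alpha$ into levels. For $y\in(0,2+\iota)$, let $\bar t_y=\sup\{t\le T:r(t)\le y\}$ and

$$G_y(t)=X(t)-X(\bar t_y)-\alpha n\int_{\bar t_y}^t\frac\nu i\,H'\Big(\frac{r-y}i\Big)dt'.$$

A measurable map $\sigma$ from levels to $[0,T]$ defines the curve $\tilde r_\sigma(t)={\rm Leb}\{y:\sigma(y)<t\}$. Every curve arises from a nondecreasing $\sigma$, namely its generalized inverse.

**Lemma 4.** *Fix $\alpha>0$.*

*(a) $J_\alpha(\tilde r_\sigma)\ge\int G_y(\sigma(y))\,dy$, with equality if $\sigma$ is nondecreasing.*

*(b) $\sup_{\tilde r}J_\alpha(\tilde r)\le\int\max_tG_y(t)\,dy=\{\alpha^{-1/3}\kappa+o_P(1)\}n^{1/3}$.*

*Proof.* (a) We have $r(t)-\tilde r_\sigma(t)=\int(1\{\bar t_y<t\}-1\{\sigma(y)<t\})\,dy$, so the terms in $X$ agree by Fubini's theorem. For fixed $t$, the function $\phi(y)=i^{-1}H'((r-y)/i)$ is nonincreasing. Hence

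$$H(v(t))=\int_0^{r(t)}\phi-\int_0^{\tilde r_\sigma(t)}\phi\ \le\ \int_{\{\bar t_y<t\}}\phi-\int_{\{\sigma(y)<t\}}\phi.$$

Equality holds when $\{y:\sigma(y)<t\}$ is an initial interval. Multiply by $\alpha n\nu$ and integrate over $t$.

(b) The inequality follows from (a). Put $\Gamma_y=n^{-1/3}\max_tG_y(t)\ge0$ and $d=|t-\bar t_y|$. By (2), $|r(t)-y|\ge c\,\bar t_y^{\,a-1}d$. The drift subtracted in $G_y$ is therefore at least

$$cn\min(\bar t_y^{\,a-1}d^2,\ \eta d).\tag{6}$$

Treating the two drifts separately, Brownian scaling gives

$$(E\Gamma_y^4)^{1/4}\le C\bar t_y^{\,-(a-1)/3}+Cn^{-1/12}.\tag{7}$$

By (2), this bound is integrable in $y$. For fixed $y>r(T)$ and large $n$, the drift is at least $cn\eta d$, so $\Gamma_y\to0$ in $L^4$.

For fixed $y<r(T)$, uniformly on compact sets of $x$,

$$n^{-1/3}G_y(\bar t_y+n^{-1/3}x)\ \Rightarrow\ \omega B(x)-\alpha\omega^2\gamma x^2/2,\tag{8}$$

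where $\omega$ and $\gamma$ are evaluated at $\bar t_y$. In these units, (6) is $c\min(\bar t_y^{\,a-1}x^2,n^{1/12}|x|)$. So the probability that the process is positive at some $|x|>A$ tends to zero as $A\to\infty$, uniformly in $n$. Thus $\Gamma_y$ converges in law to the maximum of the limit in (8), whose mean is $\mathfrak m\{\omega^2/(\alpha\gamma)\}^{1/3}$.

Distinct levels below $r(T)$ have independent limits, because $X$ has independent increments. By (7), the means converge and the covariances tend to zero. Dominated convergence shows that $\int\Gamma_y\,dy$ has vanishing variance. Substituting $dy=\gamma\,dt$, its mean tends to $\alpha^{-1/3}\kappa$. ∎

## C. Proof of Theorem 1

A surrogate may react to past removals, so we must construct removals that do not reveal future infection times. Call a rule $\sigma(y)=\sigma(y;\tau)$ *admissible* if, for every $k$, $\min\{\sigma(y),t_k\}$ is a function of $Y$ and $\tau^{(1)},\dots,\tau^{(k)}$.

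**Lemma 5.** *There are $\alpha>1$, $A<\infty$, $\kappa'>0$ and an admissible rule with $|\sigma(y)-\bar t_y|\le An^{-1/3}$ such that, w.h.p. under $P_0$,*

$$\int G_y(\sigma(y))\,dy\ge\kappa'n^{1/3}.$$

*If $K/n^{1/3}$ tends to $0$ or $\infty$, any $\kappa'<\kappa$ is possible.*

*Proof.* For $y\ge r(T)$, put $\sigma(y)=T$. Otherwise, let $\bar t_y$ lie in window $k$. The *candidates* are the points of

$$[t_{k-1},t_k]\cup\{t_{k+1},\dots,t_K\}$$

within distance $An^{-1/3}$ of $\bar t_y$. When $K/n^{1/3}\to\infty$, use instead all grid points within that distance. Let $\sigma(y)$ be the first candidate that maximizes

$$\hat G_y(t)=\frac{W(t)-W(\bar t_y)}{i(\bar t_y)}-\frac{\alpha n}2(\omega^2\gamma)(\bar t_y)\,(t-\bar t_y)^2.$$

A maximizer exists because $W$ is upper semicontinuous. The values of $W$ on the grid are functions of $Y$. So the second rule depends only on $Y$, while the first depends only on $(Y,\tau^{(k)})$ and has $\sigma(y)\ge t_{k-1}$. Both are admissible.

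Uniformly over levels and candidates, $G_y-\hat G_y=o_P(n^{1/3})$. Indeed, the noise terms differ by $O_P(n^{1/6})$, by (5) and integration by parts. The drifts differ by $o(n^{1/3})$, by uniform continuity of $\omega$ and $\gamma$.

Let $\Gamma'_y$ be $n^{-1/3}$ times the maximum of $G_y$ over the candidates. These variables have bounded second moments, and are independent when their centres $\bar t_y$ are more than $2An^{-1/3}$ apart. Hence $\int\Gamma_y'\,dy$ has vanishing variance, and it remains to bound its mean.

Suppose first that $K/n^{1/3}$ tends to $0$ or $\infty$. In the first case, the candidates fill the whole interval of radius $An^{-1/3}$, except for a set of levels of vanishing measure. In the second, they form a grid of mesh $o(n^{-1/3})$ in it. In both cases, the mean tends to the integral over $y$ of the expected maximum on $[-A,A]$ of the limit in (8). This tends to $\kappa$ as $A\to\infty$ and $\alpha\downarrow1$.

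For general $K$, use the first rule with $A=3$ and $\alpha=3/2$. The point $\bar t_y$ is a candidate. Unless $\bar t_y>T-3n^{-1/3}$, there is also a candidate at distance between $n^{-1/3}$ and $3n^{-1/3}$ from it. This can be taken in the same window if $h\ge2n^{-1/3}$, and on the grid otherwise. So for each $y<r(T)$,

$$\liminf_nE\Gamma_y'\ge\min_{1\le x\le3}E\{\omega B(x)-\alpha\omega^2\gamma x^2/2\}_+>0.$$

Fatou's lemma completes the proof. ∎

*Proof of Theorem 1.* **Step 1: constructing removals.** Take the rule of Lemma 5. For each integer $l\ge1$ with $\tilde r_\sigma(T)>l/n$, let $e_l=\inf\{t:\tilde r_\sigma(t)>l/n\}<T$. Let $U=(U_l)$ be independent uniform variables, and let $\zeta\in(0,1)$.

Order the individuals by infection time, with the initial infectives first. Remove the $l$th at time $e_l+\zeta U_l(T-e_l)$, provided it has been infected before then. Remove nobody else. Call the result $z_\zeta(\tau,U)$.

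A removal by time $t_k$ requires $e_l<t_k$. By admissibility, $\mathcal H_k$ is therefore determined by $Y$, $U$ and $\tau^{(1)},\dots,\tau^{(k)}$. Integrating (3) from the last window backwards gives, for every decoupled surrogate,

$$\int q^I_\theta(z_\zeta(\tau,U))\,d\tau=1,\tag{9}$$

where $\tau$ ranges over infection times with counts $Y$.

We have $\|\tilde r_\sigma-r\|\le CAn^{-1/3}$. When $\|W\|\le n^{2/3}$ and $n$ is large, the proviso always holds, because $i$ is bounded below. As $\zeta\downarrow0$, the removal count then tends to an $R$ with $\|R/n-\tilde r_\sigma\|\le1/n$. Also, $L$ is right-continuous in the removal times.

Fix $\kappa''<\kappa'$. Lemmas 3(b), 4(a) and 5 give a set $\mathcal E$ of infection times, with $P_0(\mathcal E)\to1$, on which $\|W\|\le n^{2/3}$ and

$$\lim_{\zeta\downarrow0}L(z_\zeta)\ge\exp(\kappa''n^{1/3}).\tag{10}$$

On $\mathcal E$ and for small $\zeta$, the configuration $z_\zeta$ belongs to the set $\mathcal G$ of configurations with at least $cn$ removals and $\int I\,dt\ge cn$.

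**Step 2: eliminating the parameters.** As a function of $\lambda$, $p_\lambda^R$ is proportional to $\lambda^{n_R}\exp(-\lambda\sum_jd_j^a)$. Here $n_R$ is the number of removals and the $d_j$ are the infectious periods censored at $T$. Since $\sum_jd_j=\int I\,dt$, the maximizer $n_R/\sum_jd_j^a$ lies in a fixed compact subset of $(0,\infty)$ when $z\in\mathcal G$.

Increasing $b$ or $\lambda$ by at most $1/n$ multiplies (1) by at least $c$. Intervals of length $1/n$ at $b_0$ and at that maximizer have prior mass at least $n^{-C}$. Writing $\bar P(Y)$ for the marginal likelihood, we obtain on $\mathcal G$

$$\bar P(Y)\,\pi(z)\ge n^{-C}\,\Phi(b_0I/n)\max_\lambda p^R_\lambda(z).$$

Also $\bar q\le\bar q^I\max_\lambda p_\lambda^R$, where $\bar q^I=\int q_\theta^I\,\mu(d\theta)$. We may assume $t_{\rm mix}<\infty$, and Lemma 1 then gives

$$\Phi(b_0I/n)\le n^C\,t_{\rm mix}\,\bar P(Y)\,\bar q^I(z)\quad\text{for almost every }z\in\mathcal G.\tag{11}$$

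For known $\theta$, (11) follows directly from Lemma 1, with $\bar P=P$.

**Step 3: integrating.** For $\zeta>0$, the finite removal times of $z_\zeta$ have a joint density given $\tau$. So we may substitute $z_\zeta$ into (11) and integrate over $(\tau,U)$. By (9),

$$P_0(Y)\,E_0\{L(z_\zeta)1_{\mathcal G}(z_\zeta)\mid Y\}\le n^C\,t_{\rm mix}\,\bar P(Y).$$

Let $\zeta\downarrow0$. By Fatou's lemma and (10),

$$t_{\rm mix}\ge n^{-C}\,\frac{P_0(Y)}{\bar P(Y)}\,P_0(\mathcal E\mid Y)\,\exp(\kappa''n^{1/3}).$$

Markov's inequality gives $\bar P(Y)\le nP_0(Y)$ and $P_0(\mathcal E\mid Y)\ge1/2$ w.h.p. under $P_0$. By Lemma 2(b), the same holds under $P$. Neither event involves the sampler. ∎

## D. Proof of Theorem 2

Let $w=\pi/q$, where $q$ is the PD-SIR density.

**Upper bound.** Under both $q$ and $p_0(\cdot\mid Y)$, the density factor of each infection time lies between $e^{-Ch}/h$ and $e^{Ch}/h$. The removal factors agree. Hence $\log w\le\log L-\log Z+Cnh$. For each $\varepsilon>0$, Lemmas 2, 3(a) and 4(b) give, w.h.p.,

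$$\sup_z\log w(z)\le(\kappa+\varepsilon)n^{1/3}+Cn/K.$$

This proves the upper bound. Together with Theorem 1, it also proves the limit $\kappa$.

**Lower bound.** By Theorem 1 and Lemma 1, it suffices to show that $\log\operatorname{ess\,sup}w\ge cn/K-C\log n$ w.h.p.

Let $\bar I(t)=I(t_{k-1}+)$ on window $k$. The sum of $\tau_j-t_{k-1}$ over that window equals $\int_{t_{k-1}}^{t_k}S\,dt-hS(t_k+)$. Therefore $w(z)$ equals $e^{\ell(z)}$ times a function of $(Y,\bar I)$, where

$$\ell(z)=\int\log(I/\bar I)\,dN-\beta\int S(I-\bar I)\,dt.$$

Let $z^\circ$ be the epidemic that generated the data under $P$. Given $Y$ it has density $\pi$, so $w(z^\circ)\ge1/n$ w.h.p. From $\log x\le x-1$,

$$\ell(z^\circ)\le\int\frac{I-\bar I}{\bar I}\,(dN-\beta SI\,dt)+\beta\int S\,\frac{(I-\bar I)^2}{\bar I}\,dt.$$

W.h.p., at least $cn$ initial infectives remain infectious at $T$, so the denominators may be replaced by $\max(\bar I,cn)$. By Lemma 2(a) and the Lipschitz continuity of $i$, the martingale term then has variance at most $C(nh^2+1)$, and the other term is at most $Cnh^2+O_P(1)$. Thus $\ell(z^\circ)\le Cnh^2+O_P(1)$.

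Now move all events of each window into a short interval at its end, with infections before removals. Such configurations form a set of positive measure and have the same $(Y,\bar I)$ as $z^\circ$. As the intervals shrink, $\ell$ tends to

$$\sum_k\sum_{j=0}^{Y_k-1}\log\Big(1+\frac j{I(t_{k-1}+)}\Big)\ge\frac cn\sum_kY_k(Y_k-1)\ge\frac{cn}K-C.$$

The last step uses the Cauchy–Schwarz inequality and the fact that $N(T)\ge cn$ w.h.p. So

$$\log\operatorname{ess\,sup}w\ge cn/K-Cn/K^2-C\log n,$$

which suffices when $K$ exceeds some constant $K_0$.

Finally, fix $K\le K_0$. The empirical law of the true infection times in the first window converges to the law with density proportional to $\nu$. Under the PD-SIR, these times are independent, with limiting density proportional to $e^{-b_0\iota t}$.

The two laws differ. Since $\nu(0)=b_0\iota$, equality would force $s=e^{-b_0\iota t}$ and $i\equiv\iota$ on $[0,h]$. But $i'(0)>0$ when $a>1$, and $i'=(b_0s-\lambda_0)i$ cannot vanish on an interval when $a=1$.

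Let $E$ be the event that the empirical law lies in a sufficiently small Kolmogorov neighbourhood of the first law. W.h.p. $\pi(E)\ge1/2$, while $q(E)\le2e^{-cn}$ by the Dvoretzky–Kiefer–Wolfowitz inequality. Hence $\operatorname{ess\,sup}w\ge e^{cn}/4$. ∎

## E. Proof of Theorem 3

We work under $P_0$ and transfer by Lemma 2(b). Both $nh$ and, w.h.p., $Y^*$ are $o(n^{1/3})$. Fix a small $\varepsilon>0$. By (10), w.h.p. there is a state $z$ with $\log L(z)\ge(\kappa-\varepsilon)n^{1/3}$. As in Appendix D, a proposal $z^*$ from this state is accepted with probability at most $e^{Cnh}L(z^*)/L(z)$.

Write the removal curve of $z^*$ as $(1-\rho)r_1+\rho r_2$. The first term counts the retained individuals and the second the selected ones. For large $n$, both $r_1$ and $r_2$ are curves. Let $v_j=(r-r_j)/i$.

The selected individuals receive independent infectious periods from the model. Moving their infection times to either end of their windows bounds $r_2(t)$ above and below. Given $Y$, both bounds have mean $r(t)+O((\|W\|+Y^*+nh+1)/n)$. Apply Hoeffding's inequality, first to the random subset and then to the periods, at $n$ equally spaced times. By monotonicity, for any fixed $\varepsilon'>0$,

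$$\|r_2-r\|\le\varepsilon'n^{-1/3}\tag{12}$$

except with proposal probability at most $\exp(-c'n^{1/3})$, where $c'>0$ depends on $\varepsilon'$ and $\rho$.

Choose $\alpha'$ with $\alpha'^{-1/3}\kappa<\varepsilon$, and then choose $\varepsilon'$ small. On (12), Lemma 4(b) gives

$$\int(r-r_2)\,dX\le J_{\alpha'}(r_2)+C\alpha'n\|r_2-r\|^2\le2\varepsilon n^{1/3}.$$

The function $H$ is convex, $H'^2\le2H$, and $H(kx)\ge k^2H(x)$ for $0\le k\le1$. Hence

$$H((1-\rho)v_1+\rho v_2)\ge(1-\varepsilon)(1-\rho)^2H(v_1)-v_2^2/(2\varepsilon).$$

Reducing $\varepsilon'$ if necessary, Lemmas 3(a) and 4(b) give, on (12),

$$\log L(z^*)\le(1-\rho)J_{(1-\varepsilon)^2(1-\rho)}(r_1)+C\varepsilon n^{1/3}\le\{(1-\rho)^{2/3}\kappa+C\varepsilon\}n^{1/3}.$$

For small $\varepsilon$, the chain therefore leaves $z$ with probability at most $\exp(-c''n^{1/3})$ per step, for some $c''>0$. Since $\{z\}$ has posterior probability zero, $t_{\rm mix}\ge\frac34\exp(c''n^{1/3})$. ∎

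## F. Proof of Theorem 4

Let $\Pi$ be the law of the walk $\xi$. Its increment law has normalizing constant $(1-n^{-2})/(1+n^{-2})$, so $\Pi(\xi)\ge cn^{-2V}$, where $V=\sum_l|\xi_l-\xi_{l-1}|$. For known $\theta$, put $b_{\max}=b_0$.

**Lemma 6.** *For large $n$, every $z$ and every $b\le b_{\max}$, there is a walk $\xi$ with*

$$\Pi(\xi)^2\,\Phi(g_\xi)\ge e^{-Cn\delta^2}\,\Phi(bI/n).$$

*Proof.* Put $x=bI/n$ and $\psi=\sqrt x/\delta$. We may assume that $\psi_j=\psi(\tau_j)>0$ for all $j$. With one uniform variable $U$, set

$$k(t)=\lfloor\psi(t)+U\rfloor,\qquad g=\delta^2(1+k^2).$$

Then $Ek=\psi$ and $\operatorname{Var}k\le1/4$, so $Eg\le x+5\delta^2/4$.

On $[\lfloor\psi\rfloor,\lfloor\psi\rfloor+1]$, the second derivative of $\log(1+k^2)$ is at least $-2/(1+\lfloor\psi\rfloor^2)\ge-6/(1+\psi^2)$. Also $\log(1+\psi^2)-\log\psi^2\ge1/(1+\psi^2)$. By Taylor's theorem,

$$E\log g(\tau_j)\ge\log x(\tau_j)+\frac1{4(1+\psi_j^2)}.\tag{13}$$

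The upward jump $\Delta_j$ of $\psi$ at $\tau_j$ is at most $\min\{\sqrt e,\ e/(2\psi_j)\}$, where $e=b/(n\delta^2)$. We claim that

$$8\Delta_j\log n\le\frac1{4(1+\psi_j^2)}+32b^2\delta^2.\tag{14}$$

For $\psi_j\le1$, this holds because $\sqrt e\,\log n\to0$. For $\psi_j>1$, use $\log n=n\delta^3$ to bound the left side by $4b\delta/\psi_j\le1/(8\psi_j^2)+32b^2\delta^2$.

Let $V$ be the total variation of $k$, including an initial jump from $0$. As $k\ge0$, $V$ is at most twice the sum of the upward jumps. So $EV\le C/\delta+2\sum_j\Delta_j$. Combining this with (13) and (14),

$$E\{\log\Phi(g)-4V\log n\}\ge\log\Phi(x)-Cn\delta^2.$$

Fix a value of $U$ for which the inequality holds without the expectation. Let $\xi_l$ be the maximum of $k$ on cell $l$. The variation of $\xi$ is at most $V$, and $g\le g_\xi\le C$. The two functions differ only on the at most $Cn$ cells that contain an event, each of length $T/n^2$. Hence $\log\Phi(g_\xi)\ge\log\Phi(g)-C$. ∎

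*Proof of Theorem 4.* Let $P_\xi(Y)$ be the probability of the counts when susceptibles are infected independently with hazard $g_\xi$. The surrogate has

$$q^I=\sum_\xi\Pi(\xi)\,\Phi(g_\xi)/P_\xi(Y).$$

This is a density for $\tau$ alone, so it factorizes as in (3).

By Markov's inequality, w.h.p. $\sum_\xi\Pi(\xi)P_\xi(Y)\le nP(Y)$. Then $P_\xi(Y)\le nP(Y)/\Pi(\xi)$ for every $\xi$, and so

$$q^I\ge\frac{\max_\xi\Pi(\xi)^2\,\Phi(g_\xi)}{nP(Y)}.$$

The prior mass bound in Step 2 of Appendix C, applied at $\theta_0$, gives $\bar P(Y)\ge n^{-C}P(Y)$. The importance weight of $(\theta,z)$ is $\Phi(bI/n)/\{\bar P(Y)q^I\}$. By Lemma 6, it is at most $n^Ce^{Cn\delta^2}$, and $n\delta^2=n^{1/3}(\log n)^{2/3}$. ∎

## G. Proof of Theorem 5

We work under $P_0$ and transfer by Lemma 2(b). Let $\hat N$ count the infections after each is moved to the end of its window. Define

$$\hat X(t)=\int_0^t\frac{d\hat N}{i}-b_0\int_0^t(n-\hat N)\,dt',\qquad \Psi(z)=\Lambda_0(\hat N,u)=\int(I/n-i)\,d\hat X.$$

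The function $\hat X$ depends only on $Y$, and $\|\hat X\|\le C(\|W\|+Y^*)$. Up to a constant, $\Psi$ is the sum over individuals of $n^{-1}$ times the increment of $\hat X$ over their infectious interval in $[0,T]$. So the proposal

$$q(z)\propto e^{\Psi(z)}p_0(z\mid Y)$$

has independent individuals. It changes the density of each by a factor $\exp\{O(\|\hat X\|/n)\}$.

By (4) and integration by parts, every $z$ satisfies $\log L\le\Lambda_0(N,u)$ and $|\Lambda_0(N,u)-\Psi|\le CY^*$. Hence

$$\sup_z\log\frac\pi q\le CY^*-\log Z+\log E_0(e^\Psi\mid Y).$$

By Hoeffding's lemma,

$$\log E_0(e^\Psi\mid Y)\le E_0\{\Lambda_0(N,u)\mid Y\}+CY^*+C\|\hat X\|^2/n.$$

The last term is at most $CY^*+O_P(1)$. Under $P_0$, $\Lambda_0(N,u)=\int u\,(dN-b_0Si\,dt)$ is the terminal value of a martingale. Its variance is at most $Cn\int E_0u^2\,dt\le C$, by Lemma 2(a), so its conditional expectation is $O_P(1)$. With Lemma 2(c), this gives $\log t_{\rm mix}\le CY^*+O_P(1)$.

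If $K\ge n$, then $Y^*\le C\log n$ w.h.p. If $K\ge n^2$, the expected number of triples of infections sharing a window is at most $Cn^3/K^2\to0$, so $Y^*\le2$ w.h.p. ∎
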